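\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\xg}{\mathbf{x}}
\newcommand{\yg}{\mathbf{y}}
\newcommand{\zg}{\mathbf{z}}
\newcommand{\Ig}{\mathbf{I}}
\newcommand{\Pg}{\mathbf{P}}
\newcommand{\Rg}{\mathbf{R}}
\newcommand{\Sg}{\mathbf{S}}
\newcommand{\Tg}{\mathbf{T}}
\newcommand{\Ug}{\mathbf{U}}
\newcommand{\Vg}{\mathbf{V}}
\newcommand{\Wg}{\mathbf{W}}
\newcommand{\Xg}{\mathbf{X}}
\newcommand{\Yg}{\mathbf{Y}}
\newcommand{\Ag}{\mathbf{A}}
\newcommand{\Gg}{\mathbf{G}}

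\begin{document}
\title{When is the shrinkage Tyler estimator\\ a maximum likelihood estimator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shrinkage Fixed-Point Estimator (FPE) studied by Pascal, Chitour and Quek, with parameter $\beta\in(0,1)$, maximizes a function $F$ that resembles a likelihood. This paper asks when it is the exact Maximum Likelihood (ML) estimator of a statistical model. The data are $N$ complex vectors of dimension $m\ge2$. The likelihood is required to be the product of a common smooth positive factor over the observations, with respect to an arbitrary base measure, so the observations may be dependent. For $N\ge m+2$, we prove that such a model exists if and only if $\beta<1/m$, and that it can be taken i.i.d.\ if and only if $m=2$ and $\beta=1/4$. The largest $\beta$ for which $F$ itself is a likelihood is exactly $(N-m+1)/(Nm)$ when $N\ge m$, and there is no such $\beta$ when $N<m$. Finally, if an analytic regularization of Tyler's equation towards the identity is ML in one of these models for some $N\ge m+2$, then it has no solution for any under-sampled data.
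\end{abstract}

\section{Introduction}

Tyler's estimator of scatter \cite{tyler}, or FPE, has an exact statistical meaning: it is the ML estimator for independent and identically distributed (i.i.d.) directions with an angular Gaussian law \cite{tylerACG,ces}. It needs more observations than dimensions. To lift this restriction, Abramovich and Spencer \cite{as} added a multiple $\beta$ of the identity to its equation, and variants were analyzed in \cite{cwh,wiesel}. Pascal, Chitour and Quek \cite{pcq} proved that, for $N$ observations in general position in dimension $m$, the loaded equation has a unique solution exactly when $\beta>\max(0,1-N/m)$. They also found that the inverse of this solution always has trace $m$. Since then, existence has been studied for arbitrary samples and other penalties \cite{ot,sbp,yt}, and the large-dimensional behavior has been described \cite{cm,rkn}.

The proof in \cite{pcq} rests on a function $F$, presented there as a generalization of the angular Gaussian likelihood. The authors try to select $\beta$ by maximizing $F$ and show that this only returns an endpoint. They also remark that no known distribution gives rise to their estimator. In \cite{ot,sbp}, $F$ is treated as a penalized likelihood. This does not decide whether it is also a true likelihood, since a likelihood is only defined up to a factor depending on the data, and a suitable factor might normalize $F$. Nor does it decide whether a different likelihood has the same maximizer. We know of no earlier result on either question.

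This work gives both a construction and a matching bound. We consider complex data and smooth likelihoods of the form $\prod_n p(\xg_n;\cdot)$, taken with respect to any base measure. For $N\ge m+2$, the shrinkage FPE is ML in such a model exactly when $\beta<1/m$. If the model must be i.i.d., the single pair $(m,\beta)=(2,1/4)$ remains. For $F$ itself and $N\ge m$, the largest possible parameter is $(N-m+1)/(Nm)$. A related obstruction applies to every analytic regularization towards the identity, and in particular to the trace-normalized estimator of \cite{cwh}.

The proofs draw on several classical ideas. Recovering a model from its ML estimator goes back to Gauss; see \cite{teicher,dls}. Our argument of this type uses decompositions into projectors \cite{fillmore} and a reduction to planes, as in Gleason's theorem \cite{gleason}. Normalizing $F$ then becomes a positivity problem for an inverse Laplace transform, of the kind treated in \cite{gindikin,ss}. The construction uses the power functions of the positive definite cone \cite{fk} and the zonal expansion of a power of the trace \cite{james}.

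Section \ref{sec:back} defines the estimators and the models. Section \ref{sec:main} states and proves the theorems. Section \ref{sec:ex} describes the exceptional i.i.d.\ model and evaluates the thresholds in the experiments of \cite{pcq}, and Section \ref{sec:conclu} concludes. Three propositions are proved in the appendices.

Vectors and matrices are in boldface, $^H$ is the conjugate transpose, and $\Ag>0$ means that $\Ag$ is Hermitian positive definite. The space of traceless Hermitian matrices is denoted by $\cH_0$, with inner product $\langle\Ag,\mb B\rangle=\Tr(\Ag\mb B)$, and $\Ag_0$ is the traceless part of $\Ag$. Throughout, $m\ge2$ and $0<\beta<1$.

\section{Background}\label{sec:back}

A sample is a matrix $\Xg=(\xg_1,\dots,\xg_N)$ with nonzero columns in $\CC^m$. The shrinkage FPE is the solution $\Sig>0$ of
\begin{equation}\label{sfpe}
\Sig=(1-\beta)\frac mN\sum_{n=1}^N\frac{\xg_n\xg_n^H}{\xg_n^H\Sig^{-1}\xg_n}+\beta\Ig .
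\end{equation}
We work with $\Pg=\Sig^{-1}$. As shown in \cite{pcq}, every solution satisfies
\[
\Pg\in\cP:=\{\Pg>0:\ \Tr\Pg=m\},
\]
and the solutions are the critical points of
\begin{equation}\label{F}
F(\Pg)=e^{-N\beta\Tr\Pg}(\det\Pg)^N\prod_{n=1}^N(\xg_n^H\Pg\xg_n)^{-m(1-\beta)} .
\end{equation}

For any sample, a solution is the unique maximizer of $F$. This follows from the geodesic convexity argument of \cite{wiesel,ot}. Along $\Pg_t=\Pg^{1/2}e^{t\mb H}\Pg^{1/2}$, with $\mb H\ne0$ Hermitian, $\log\det\Pg_t$ is affine, $\log\xg^H\Pg_t\xg$ is convex, and $\Tr\Pg_t$ has a positive second derivative.

Set
\[
\Gg(\xg,\Pg)=\frac{\xg\xg^H}{\xg^H\Pg\xg}.
\]
We call \emph{regularization} a real-analytic map $\Rg$ from $\cP$ to the Hermitian matrices such that $\Tr(\Pg\Rg(\Pg))=1$ and $\Rg(\Ig)=\Ig/m$. It defines the estimating equation
\begin{equation}\label{gen}
\frac1N\sum_{n=1}^N\Gg(\xg_n,\Pg)=\Rg(\Pg),\qquad \Pg\in\cP .
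\end{equation}
Tyler's equation corresponds to $\Rg(\Pg)=\Pg^{-1}/m$, and Eq.~\eqref{sfpe} corresponds to
\begin{equation}\label{Rbeta}
\Rg(\Pg)=\frac{\Pg^{-1}-\beta\Ig}{m(1-\beta)} .
\end{equation}

\begin{Def}\label{def}
A \emph{product-form model} of size $N$ consists of an open neighborhood $\cU$ of $\Ig$ in $\cP$, a positive $C^2$ function $p$ on $(\CC^m\setminus\{0\})\times\cU$, and a positive Borel measure $\mu$ on samples, not depending on $\Pg$, such that
\[
\prod_{n=1}^Np(\xg_n;\Pg)\,\mu(d\Xg)
\]
is a probability measure for every $\Pg\in\cU$. The model is \emph{i.i.d.} if $\mu=\mu_1^{\otimes N}$ for a $\sigma$-finite measure $\mu_1$. It \emph{yields} the estimator \eqref{gen} if, whenever $\Pg\in\cU$ solves \eqref{gen} for a sample of size $N$, it is the unique maximizer of $\prod_np(\xg_n;\cdot)$ on $\cU$.
\end{Def}

The product form is what makes the ML estimator an M-estimator. The measure $\mu$ may couple the observations in any way, and no elliptical symmetry is assumed. A model indexed by all positive definite matrices can be restricted to $\cU$, so the impossibility results for \eqref{sfpe} cover such models too.

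\section{Main contribution}\label{sec:main}

The first step is that the estimating equation determines the likelihood, up to a power and a factor depending only on the data.

\begin{Prop}\label{prop-rigid}
Let $N\ge m+2$, and suppose that a product-form model of size $N$ yields the estimator \eqref{gen}. Then, on a ball of $\cP$ centered at $\Ig$,
\begin{equation}\label{form}
p(\xg;\Pg)=h(\xg)\,e^{\varphi(\Pg)}(\xg^H\Pg\xg)^{-q},\qquad \nabla\varphi(\Pg)=q\,\Rg(\Pg)_0 ,
\end{equation}
for a real constant $q\ne0$, a positive function $h$ and a $C^2$ function $\varphi$.
\end{Prop}
\begin{IEEEproof}
See Appendix \ref{app-rigid}.
\end{IEEEproof}

We can now state the main result.

\begin{Thm}\label{thm-main}
Let $N\ge m+2$.
\begin{itemize}
\item[(a)] A product-form model of size $N$ yields the shrinkage FPE if and only if $\beta<1/m$.
\item[(b)] An i.i.d.\ product-form model of size $N$ yields it if and only if $m=2$ and $\beta=1/4$.
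\end{itemize}
When $\beta<1/m$, a model as in (a) exists for every $N\ge m$. It can be chosen exchangeable, with $\cU=\cP$ and with an almost everywhere positive Lebesgue density.
\end{Thm}

The proof concerns the powers $F^\tau$ with $\tau>0$. Put
\begin{equation}\label{param}
\nu=N\tau,\qquad k=\nu m\beta,\qquad q=\tau m(1-\beta)=\frac{m\nu-k}{N},
\end{equation}
and
\[
K_q(\Pg,\Xg)=\prod_{n=1}^N(\xg_n^H\Pg\xg_n)^{-q}.
\]
The exponential factor in \eqref{F} is constant on $\cP$. After absorbing this constant in $\mu$, the measure $F^\tau\mu$ is therefore a probability exactly when
\begin{equation}\label{norm}
\int K_q(\Pg,\Xg)\,\mu(d\Xg)=(\det\Pg)^{-\nu}.
\end{equation}
We say that $F^\tau$ is \emph{normalizable} if some positive measure $\mu$ satisfies \eqref{norm} on a nonempty open subset of $\cP$.

The following \emph{reduction to unit vectors} will be used several times. Multiply $\mu$ by $\prod_n\|\xg_n\|^{-2q}$ and take its image under $\xg_n\mapsto\xg_n/\|\xg_n\|$. This does not change $\int K_q\,d\mu$. If that integral is finite at one $\Pg$, the new measure is finite. The integral is then real-analytic on the whole cone $\{\Pg>0\}$, since it is holomorphic on the matrices with positive definite Hermitian part.

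\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
We treat necessity and sufficiency in turn.

\subsection{Necessity}

\begin{Prop}\label{prop-bound}
Let $N\ge1$, $0<k<m\nu$ and $q=(m\nu-k)/N$. Suppose that $\mu$ satisfies \eqref{norm} on a nonempty open subset of $\cP$.
\begin{itemize}
\item[(i)] One has $k\le\nu-m+1$. The inequality is strict if $\mu$-almost every sample spans $\CC^m$.
\item[(ii)] If $N<m$, then $N=m-1$, $\nu=m$ and $k=1$.
\end{itemize}
\end{Prop}
\begin{IEEEproof}
See Appendix \ref{app-bound}.
\end{IEEEproof}

Suppose that a product-form model yields the shrinkage FPE. For the map \eqref{Rbeta}, $\Rg(\Pg)_0$ is the gradient on $\cP$ of $\log\det\Pg/(m(1-\beta))$. By Proposition \ref{prop-rigid}, after absorbing a constant in $h$, one has near $\Ig$
\begin{equation}\label{ptau}
p(\xg;\Pg)=h(\xg)(\det\Pg)^\tau(\xg^H\Pg\xg)^{-\tau m(1-\beta)},\qquad\tau\neq0 .
\end{equation}
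The likelihood is thus proportional to $F^\tau$ there. Some samples have estimate $\Ig$ (see Step 1 of Appendix \ref{app-rigid}). For them $\Ig$ is the strict maximizer of both $F$ and the likelihood, so $\tau>0$.

Absorbing $\prod_nh(\xg_n)$ in $\mu$ gives \eqref{norm} near $\Ig$. Proposition \ref{prop-bound}(i) gives $\nu m\beta\le\nu-m+1<\nu$. Hence $\beta<1/m$.

If the model is i.i.d., then $\int p(\xg;\Pg)\mu_1(d\xg)=1$. So \eqref{norm} also holds for a sample of size one, with $\nu=\tau$ and $k=\tau m\beta$. Proposition \ref{prop-bound}(ii) forces $m=2$, $\tau=2$ and $k=1$, that is, $\beta=1/4$.

\subsection{Sufficiency}

\begin{Prop}\label{prop-constr}
Let $N\ge m$, let $k\ge1$ be an integer, let $\nu\ge k+m-1$ be real, and let $q=(m\nu-k)/N$. Then an exchangeable positive measure $\mu$ satisfies \eqref{norm} on all of $\cP$. If $\nu>k+m-1$, it can be chosen equivalent to Lebesgue measure.
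\end{Prop}
\begin{IEEEproof}
See Appendix \ref{app-constr}.
\end{IEEEproof}

Let $\beta<1/m$ and $N\ge m$. Choose an integer $k$ so large that $\nu:=k/(m\beta)$ exceeds $k+m-1$, and set $\tau=\nu/N$. Take $p$ as in \eqref{ptau} with $h=1$, and take $\mu$ from Proposition \ref{prop-constr}. This is a product-form model on $\cP$. Its likelihood is proportional to $F^\tau$, so it yields the shrinkage FPE.

Now let $m=2$ and $\beta=1/4$. Let $\mu_1$ be the uniform law on the unit sphere of $\CC^2$, under which $|x_1|^2$ is uniform on $[0,1]$. If $\Pg\in\cP$ has eigenvalues $a,b$, then $a+b=2$ and
\begin{equation}\label{two}
\int\frac{\mu_1(d\xg)}{(\xg^H\Pg\xg)^3}=\int_0^1\frac{dt}{(at+b(1-t))^3}=\frac{a+b}{2a^2b^2}=(\det\Pg)^{-2}.
\end{equation}
So \eqref{ptau}, with $h=1$ and $\tau=2$, is a probability density with respect to $\mu_1$. The corresponding i.i.d.\ likelihood is proportional to $F^2$.
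\end{IEEEproof}

The same propositions give the exact limit for the function $F$ of \cite{pcq}, at every sample size.

\begin{Thm}\label{thm-F}
If $N<m$, then $F$ is not normalizable for any $\beta\in(0,1)$. If $N\ge m$, the largest $\beta\in(0,1)$ for which $F$ is normalizable is
\[
\beta^\ast=\frac{N-m+1}{Nm}.
\]
More precisely, for $N\ge m$:
\begin{itemize}
\item[(a)] $F$ is normalizable on all of $\cP$ for $\beta=k/(Nm)$, $k=1,\dots,N-m+1$. The measure can be chosen absolutely continuous if and only if $k\le N-m$.
\item[(b)] For every $\beta\le\beta^\ast$, the power $F^\tau$ with $\tau=\lceil Nm\beta\rceil/(Nm\beta)$ is normalizable on all of $\cP$.
\end{itemize}
\end{Thm}
\begin{IEEEproof}
For $\tau=1$, Eq.~\eqref{param} reads $\nu=N$ and $k=Nm\beta$. Proposition \ref{prop-bound}(i) gives $0<Nm\beta\le N-m+1$. Hence $N\ge m$ and $\beta\le\beta^\ast$, and the last inequality is strict if $\mu$ is absolutely continuous. Proposition \ref{prop-constr} gives the rest of (a).

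In (b), $k=\lceil Nm\beta\rceil$ is an integer and $\nu\ge N$. Thus $\nu-k=\nu(1-m\beta)\ge N(1-m\beta^\ast)=m-1$, and Proposition \ref{prop-constr} applies.
\end{IEEEproof}

One might hope that another way of regularizing would be ML and still handle under-sampled data. The next theorem excludes this.

\begin{Thm}\label{thm-any}
Let $\Rg$ be a regularization. Suppose that a product-form model of some size $N\ge m+2$ yields the estimator \eqref{gen}.
\begin{itemize}
\item[(a)] Then $\Rg(\Pg)>0$ for all $\Pg\in\cP$. In particular, \eqref{gen} has no solution for any sample, of any size, that fails to span $\CC^m$.
\item[(b)] Suppose also that the model is i.i.d.\ and that $\Rg(\Ug\Pg\Ug^H)=\Ug\Rg(\Pg)\Ug^H$ for all unitary $\Ug$. Then, for some real $q\ne0$, \eqref{gen} is the likelihood equation of the densities proportional to $(\xg^H\Pg\xg)^{-q}$ on the unit sphere.
\end{itemize}
\end{Thm}
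\begin{IEEEproof}
Apply Proposition \ref{prop-rigid}, absorb $h$ in $\mu$, and reduce to unit vectors. Then $\int K_q\,d\mu=e^{-N\varphi}$ near $\Ig$. Define on all of $\cP$
\[
\widetilde\Rg(\Pg)=\frac{\int\frac1N\sum_n\Gg(\xg_n,\Pg)\,K_q(\Pg,\Xg)\,\mu(d\Xg)}{\int K_q(\Pg,\Xg)\,\mu(d\Xg)} .
\]
Logarithmic differentiation and $q\neq0$ give $\widetilde\Rg(\Pg)_0=\Rg(\Pg)_0$ near $\Ig$. Since $\Tr(\Pg\widetilde\Rg)=\Tr(\Pg\Rg)=1$, the two maps agree near $\Ig$. By analyticity they agree on the convex set $\cP$.

If $\mb v^H\widetilde\Rg(\Pg)\mb v=0$, then $\mb v^H\xg_n=0$ for all $n$, $\mu$-almost everywhere. This gives $0=\mb v^H\widetilde\Rg(\Ig)\mb v=\|\mb v\|^2/m$. So $\Rg(\Pg)>0$, whereas the left-hand side of \eqref{gen} is singular for a sample that does not span. This proves (a).

In case (b), $\int(\xg^H\Pg\xg)^{-q}\mu_1(d\xg)=e^{-\varphi(\Pg)}$ near $\Ig$. The function $\varphi(\Ug\Pg\Ug^H)-\varphi(\Pg)$ has zero gradient by \eqref{form} and vanishes at $\Ig$, so $\varphi$ is unitarily invariant. We may therefore replace $\mu_1$ by its unitary average, which is a multiple of the uniform law. The identity $\Rg=\widetilde\Rg$ for this measure is the claim.
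\end{IEEEproof}

\begin{rem}
The theorems call for the following comments.
\begin{itemize}
\item The value $1/m$ is the existence threshold $1-N/m$ of \cite{pcq} at $N=m-1$. The ML interpretation is thus lost just when $\beta$ becomes large enough to make up for one missing observation.

\item No product-form model of size $N\ge m+2$ yields the trace-normalized estimator of \cite{cwh}, for any $\beta\in(0,1)$. After rescaling to $\cP$, its equation is \eqref{gen} with
\[
\Rg(\Pg)=\frac{(1-\beta+\beta\theta)\Pg^{-1}-\beta\theta\Ig}{m(1-\beta)},\qquad\theta=\frac{\Tr\Pg^{-1}}m .
\]
As the smallest eigenvalue of $\Pg$ tends to $0$, one has $\theta\to\infty$, while the largest eigenvalue has lower limit at least $m/(m-1)$. So $\Rg(\Pg)$ acquires a negative eigenvalue, and Theorem \ref{thm-any}(a) applies.

\item Normalizing $F$ does not give a canonical ML choice of $\beta$. Let $N>m$. Let $\hat k(\Xg)\in\{1,\dots,N-m\}$ be any measurable rule that is invariant under $\Xg\mapsto\Ag\Xg$ for invertible $\Ag$, and that takes each value on a set of positive Lebesgue measure. In Appendix \ref{app-constr}, condition $\Yg$ on $\hat k(\Yg)=k$. This normalizes $F$ at $\beta=k/(Nm)$ with a density that is positive almost everywhere on $\{\hat k=k\}$ and zero elsewhere. Joint maximization over $(\Pg,k)$ then returns the prescribed rule $\hat k$ almost everywhere.

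\item Theorem \ref{thm-main} is unchanged if the ML property in Definition \ref{def} is only required for Lebesgue-almost every sample. The maximum of $F$ is nondegenerate, so it persists and moves continuously when the sample is perturbed. The likelihood equation used in Appendix \ref{app-rigid} therefore extends to all samples by continuity, and a sample with estimate near $\Ig$ suffices to show $\tau>0$.
\end{itemize}
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{The exceptional i.i.d.\ model}

By \eqref{two}, the shrinkage FPE with $m=2$ and $\beta=1/4$ is the ML estimator for i.i.d.\ directions with density
\[
(\det\Sig)^{-2}(\xg^H\Sig^{-1}\xg)^{-3},\qquad\Tr\Sig^{-1}=2 .
\]
On the two-sphere of complex lines, this is a power of an affine function, a type of density known in directional statistics \cite{jp}.

The role of the dimension can be read from Theorem \ref{thm-any}(b) with $q=m+1$. The average of $(\xg^H\Sig^{-1}\xg)^{-m-1}$ over the unit sphere is $\det\Sig\cdot\Tr\Sig/m$, as one sees by computing the mean squared norm of a Gaussian vector in polar coordinates. So this model penalizes $\Tr\Sig$, whereas \eqref{sfpe} penalizes $\Tr\Sig^{-1}$. In dimension two these are tied by $\Tr\Sig=\det\Sig\cdot\Tr\Sig^{-1}$.

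\subsection{Simulated and STAP settings}

The table compares the thresholds with the best values of $\beta$ displayed in \cite{pcq}. The first three rows are its simulations with correlation coefficient $0.99$. The last two are its Space-Time Adaptive Processing (STAP) experiments.
\begin{center}
\begin{tabular}{ccccc}
\hline
$m$ & $N$ & $\beta^\ast$ & $1/m$ & best $\beta$ in \cite{pcq}\\
\hline
12 & 24 & 0.045 & 0.083 & 0.25\\
12 & 48 & 0.064 & 0.083 & 0.15\\
12 & 200 & 0.079 & 0.083 & 0.05\\
256 & 400 & 0.0014 & 0.0039 & 0.7 to 0.8\\
256 & 200 & none & 0.0039 & about 0.8\\
\hline
\end{tabular}
\end{center}
In the third row, $\beta=120/(Nm)$, so $F$ is the exact likelihood of an exchangeable model with a density. In the first, second and fourth rows, no product-form model yields the estimator. In the last row, no positive power of $F$ is normalizable, by Proposition \ref{prop-bound}(ii).

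\section{Conclusion}\label{sec:conclu}

For complex data and $N\ge m+2$, the shrinkage FPE is ML in a product-form model exactly when $\beta<1/m$, and in an i.i.d.\ one exactly when $(m,\beta)=(2,1/4)$. For $N\ge m$, the function $F$ is a true likelihood at every positive multiple of $1/(Nm)$ up to $(N-m+1)/(Nm)$, and at no larger $\beta<1$.

We have not decided whether $F$ itself, rather than the power in Theorem \ref{thm-F}(b), is normalizable between these multiples. For $N\le m+1$, our impossibility results concern only the powers of $F$. Real data, and likelihoods profiled over nuisance parameters, are not treated.

\appendices

\section{Proof of Proposition \ref{prop-rigid}}\label{app-rigid}

Let $\sigma(\xg,\Pg)\in\cH_0$ be the gradient of $\log p(\xg;\cdot)$ on $\cP$. By hypothesis,
\begin{equation}\label{score}
\sum_{n=1}^N\sigma(\xg_n,\Pg)=0\quad\text{whenever $\Pg\in\cU$ solves \eqref{gen}.}
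\end{equation}
Put $\mb C=N\Pg^{1/2}\Rg(\Pg)\Pg^{1/2}$. This matrix has trace $N$ and equals $(N/m)\Ig$ at $\Pg=\Ig$. We restrict $\Pg$ to a ball in $\cU$, centered at $\Ig$, on which $\mb C>(1+\delta)\Ig$ for some $\delta>0$. In terms of the unit vectors $\zg_n=\Pg^{1/2}\xg_n/\|\Pg^{1/2}\xg_n\|$, Eq.~\eqref{gen} reads $\sum_n\zg_n\zg_n^H=\mb C$.

\emph{Step 1: completing a pair.} A matrix $\Ag>0$ with integer trace $L\ge m$ is a sum of $L$ rank-one orthogonal projectors \cite{fillmore}. Explicitly, if $\Ag$ has eigenvalues $a_j$ and orthonormal eigenvectors $\mb e_j$, take the projectors onto the unit vectors
\[
L^{-1/2}\sum_{j=1}^m\sqrt{a_j}\,e^{2\pi ijn/L}\,\mb e_j,\qquad n=1,\dots,L .
\]
Taking $\Ag=\mb C$ shows that every $\Pg$ in the ball solves \eqref{gen} for some sample.

If $|\zg_1^H\zg_2|<\delta$, then $\mb C-\zg_1\zg_1^H-\zg_2\zg_2^H$ is positive definite with trace $N-2\ge m$. The pair can thus be completed to a sample satisfying \eqref{gen}, by vectors that depend only on $\zg_1\zg_1^H+\zg_2\zg_2^H$. By \eqref{score}, for fixed $\Pg$ and such pairs,
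\begin{equation}\label{pair}
\sigma(\xg_1,\Pg)+\sigma(\xg_2,\Pg)\ \text{ depends only on }\ \zg_1\zg_1^H+\zg_2\zg_2^H .
\end{equation}
Taking $\zg_2\perp\zg_1$ and rescaling $\xg_1$ shows that $\sigma(\xg,\Pg)$ depends on $\xg$ only through $\zg\zg^H$.

\emph{Step 2: the score is affine in $\Gg_0$.} Fix $\Pg$, a real linear coordinate $f$ of $\sigma$, and a two-dimensional complex subspace $E$ with orthogonal projector $\boldsymbol\Pi_E$. For unit $\zg\in E$, write $\zg\zg^H=\boldsymbol\Pi_E/2+\Wg$. The matrix $\Wg$ ranges over the sphere $\mathcal S_E$ of radius $1/\sqrt2$ in the three-dimensional space of traceless Hermitian matrices supported on $E$. We regard $f$ as a $C^1$ function on $\mathcal S_E$.

One has $|\zg_1^H\zg_2|^2=\|\Wg_1+\Wg_2\|^2/2$. By \eqref{pair}, there is a function $g$ such that $f(\Wg_1)+f(\Wg_2)=g(\Wg_1+\Wg_2)$ whenever $\Wg_1+\Wg_2$ is small. In particular $f(\Wg)+f(-\Wg)=g(0)$. Hence, for nearby $\Wg_1$ and $\Wg_2$,
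\[
f(\Wg_1)-f(\Wg_2)=g(\Wg_1-\Wg_2)-g(0).
\]
Let $\Vg$ be tangent to $\mathcal S_E$ at $\Wg$. Applying this identity to the two points $(1-2\epsilon^2\|\Vg\|^2)^{1/2}\Wg\pm\epsilon\Vg$ gives
\[
df_{\Wg}(\Vg)=\lim_{\epsilon\to0}\frac{g(2\epsilon\Vg)-g(0)}{2\epsilon}=:\gamma(\Vg),
\]
which does not depend on $\Wg$. The function $\gamma$ is linear on each tangent plane. Any two vectors of the three-dimensional space lie in one such plane, so $\gamma$ is linear. Therefore $f-\gamma$ is constant on $\mathcal S_E$.

It follows that $\zg\mapsto\|\zg\|^2f(\zg\zg^H/\|\zg\|^2)$ is a Hermitian form on every $E$. After adding a large multiple of $\|\zg\|^2$, it is the square of a norm that satisfies the parallelogram law. By the Jordan--von Neumann theorem \cite{jvn}, such a norm comes from an inner product. So the function is a Hermitian form on $\CC^m$.

Thus $\sigma$ is a linear function of $\Gg=\Pg^{-1/2}\zg\zg^H\Pg^{-1/2}$. The matrices $\Gg$ affinely span the hyperplane $\Tr(\Pg\Gg)=1$, which $\Gg\mapsto\Gg_0$ maps bijectively onto $\cH_0$. Consequently
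\begin{equation}\label{affine}
\sigma(\xg,\Pg)=B(\Pg)\,\Gg(\xg,\Pg)_0+b(\Pg)
\end{equation}
for a unique endomorphism $B(\Pg)$ of $\cH_0$ and a unique $b(\Pg)\in\cH_0$. Solving \eqref{affine} at $m^2$ fixed points $\xg$ with affinely independent $\Gg_0$ shows that $B$ and $b$ are $C^1$.

\emph{Step 3: $B$ is scalar.} The gradient of $\log\xg^H\Pg\xg$ on $\cP$ is $\Gg_0$, and its derivative in the direction $\Vg\in\cH_0$ is $-\langle\Gg_0,\Vg\rangle\Gg_0$. So
\[
\langle D_{\Vg}\sigma,\Vg'\rangle=\langle(D_{\Vg}B)\Gg_0+D_{\Vg}b,\Vg'\rangle-\langle\Gg_0,\Vg\rangle\langle B\Gg_0,\Vg'\rangle .
\]
The left-hand side is a Hessian and is symmetric in $\Vg,\Vg'$. Hence, for fixed $\Pg$ and varying $\xg$, the bivector $B\Gg_0\wedge\Gg_0$ is an affine function of $\Gg_0$.

Define $\Lambda\Wg=(\Pg^{-1/2}\Wg\Pg^{-1/2})_0$. This is an automorphism of $\cH_0$, since $\Lambda\Wg=0$ makes $\Wg$ a traceless multiple of $\Pg$. For $\zg\in E$, the matrix $\Gg_0$ is a constant plus $\Lambda\Wg$. Taking the even part in $\Wg$ shows that
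\[
\omega:=B\Lambda\Wg\wedge\Lambda\Wg
\]
is constant on $\mathcal S_E$. Then $\omega\wedge\Lambda\Wg=0$ for three linearly independent vectors $\Lambda\Wg$, and a bivector with this property is zero.

So $\Lambda\Wg$ is an eigenvector of $B$ for every $\Wg\in\bigcup_E\mathcal S_E$. This set is the unitary orbit of $\mathrm{diag}(1/2,-1/2,0,\dots,0)$. It is connected and spans $\cH_0$. The associated eigenvalue is continuous in $\Wg$ and takes finitely many values, so it is constant. Hence $B(\Pg)=-q(\Pg)\,\mathrm{Id}$ for a real $C^1$ function $q$.

\emph{Step 4: $q$ is constant.} For any $\xg$ and $\xg'$, Eq.~\eqref{affine} now gives
\[
d\log\frac{p(\xg;\Pg)}{p(\xg';\Pg)}=-q(\Pg)\,d\log\frac{\xg^H\Pg\xg}{\xg'^H\Pg\xg'} .
\]
Exterior differentiation gives $\nabla q\wedge(\Gg(\xg,\Pg)_0-\Gg(\xg',\Pg)_0)=0$. These differences span $\cH_0$, whose dimension is at least three, so $\nabla q=0$.

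The gradient of $\log p(\xg;\Pg)+q\log\xg^H\Pg\xg$ is then $b(\Pg)$, which does not depend on $\xg$. This is the factorization in \eqref{form}, with $\nabla\varphi=b$. Applying \eqref{score} to a sample that satisfies \eqref{gen} gives $b(\Pg)=q\Rg(\Pg)_0$. Finally, $q=0$ would make the likelihood constant on the ball, contrary to the uniqueness of its maximizer.

\section{Proof of Proposition \ref{prop-bound}}\label{app-bound}

We use Gindikin's theorem \cite{gindikin}, \cite[Ch.~VII]{fk} in the following form. Let $\nu>0$, and let $\Wg$ be a random positive semidefinite Hermitian matrix of size $m$ such that
\begin{equation}\label{wishart}
E[e^{-\Tr(\Ag\Wg)}]=\det(\Ig+\Ag)^{-\nu}\quad\text{for all }\Ag>-\Ig .
\end{equation}
Then either $\nu\in\{1,\dots,m-1\}$ and $\Wg$ has rank $\nu$ almost surely, or $\nu>m-1$ and $\Wg$ has the Wishart density proportional to $(\det\Wg)^{\nu-m}e^{-\Tr\Wg}$.

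Reduce $\mu$ to unit vectors. The kernel $K_q$ is homogeneous of degree $k-m\nu$ in $\Pg$. By homogeneity and analyticity, \eqref{norm} extends to
\begin{equation}\label{cone}
\int K_q(\Pg,\Xg)\,\mu(d\Xg)=(\det\Pg)^{-\nu}\Big(\frac{\Tr\Pg}m\Big)^k\quad\text{for all }\Pg>0 .
\end{equation}
Taking $\Pg=\Ig$ shows that $\mu$ is a probability measure.

Draw $\Xg$ from $\mu$. Independently, draw independent unit-scale Gamma variables $r_1,\dots,r_N$ of shape $q$, and $g$ of shape $k$. Put
\[
\Sg=\sum_{n=1}^Nr_n\xg_n\xg_n^H,\qquad\Wg=\Sg+\frac gm\Ig .
\]
For $\Ag>-\Ig$, one has
\[
E[e^{-\Tr(\Ag\Sg)}]=\int K_q(\Ig+\Ag,\Xg)\,\mu(d\Xg),\qquad E[e^{-g\Tr\Ag/m}]=\Big(1+\frac{\Tr\Ag}m\Big)^{-k}.
\]
By \eqref{cone}, $\Wg$ satisfies \eqref{wishart}. Since $\Wg>0$ almost surely, it follows that $\nu>m-1$ and that $\Wg$ has the Wishart density.

Let $\xi$ be the smallest eigenvalue of $\Wg$, and let $\xi+y_2<\dots<\xi+y_m$ be the others. The joint density of $\xi>0$ and $0<y_2<\dots<y_m$ is proportional to
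\begin{equation}\label{gaps}
\xi^{\nu-m}e^{-m\xi}\prod_{j\ge2}(\xi+y_j)^{\nu-m}\cdot\prod_{j\ge2}y_j^2e^{-y_j}\prod_{2\le i<j}(y_j-y_i)^2 .
\end{equation}
Integrating over a compact set of gaps with nonempty interior gives $\Pr(\xi\le\epsilon)\ge c\,\epsilon^{\nu-m+1}$ for $\epsilon\le1$, with $c>0$. On the other hand, $\xi=\lambda_{\min}(\Sg)+g/m$ is a sum of two independent nonnegative variables. Therefore
\[
c\,\epsilon^{\nu-m+1}\le\Pr(g\le m\epsilon)\Pr(\lambda_{\min}(\Sg)\le\epsilon)\le\frac{(m\epsilon)^k}{\Gamma(k+1)}\Pr(\lambda_{\min}(\Sg)\le\epsilon).
\]
Letting $\epsilon\to0$ gives $k\le\nu-m+1$. If the sample spans $\CC^m$ almost surely, the last probability tends to $0$, which excludes equality. This proves (i).

If $N<m$, then $\Sg$ is singular. So $\xi=g/m$, and the $y_j$ are the remaining eigenvalues of $\Sg$. They are positive almost surely, so $\Sg$ has rank $m-1$ and $N=m-1$. They are also independent of $\xi$. The mixed derivative in $\xi$ and $y_2$ of the logarithm of \eqref{gaps} is $(m-\nu)/(\xi+y_2)^2$, so independence forces $\nu=m$. Then $\xi$ is exponential, as is known for square Wishart matrices \cite{edelman}, and hence $k=1$. This proves (ii).

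\section{Proof of Proposition \ref{prop-constr}}\label{app-constr}

For $\Ag>0$, let $D_j(\Ag)$ be its leading principal minor of order $j$, with $D_0=1$, and let $d_j=D_j/D_{j-1}$. For $\lambda\in\mathbb R^m$, set $\Delta_\lambda(\Ag)=\prod_jd_j(\Ag)^{\lambda_j}$.

\begin{Lem}\label{lem}
Let $N\ge m$, $\lambda_1\ge\dots\ge\lambda_m>m-1$ and $q=\sum_j\lambda_j/N$. There is an exchangeable measure $\mu_\lambda$, equivalent to Lebesgue measure, such that
\[
\int K_q(\Pg,\Xg)\,\mu_\lambda(d\Xg)=\Delta_\lambda(\Pg^{-1})\quad\text{for all }\Pg>0 .
\]
\end{Lem}
\begin{IEEEproof}
Let $\mathcal T$ be the group of complex lower triangular matrices with positive diagonal. Its left Haar measure $d\Tg$ is $\prod_jt_{jj}^{1-2j}$ times Lebesgue measure. It is the direct product of the positive scalars and the subgroup $\mathcal T_1=\{t_{11}=1\}$, whose left Haar measure is given by the same formula. The function
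\[
\chi(\Tg)=\Delta_\lambda(\Tg\Tg^H)=\prod_jt_{jj}^{2\lambda_j}
\]
is multiplicative on $\mathcal T$.

Let $\Yg=(\yg_1,\dots,\yg_N)$ be such that, for each $j\le m$, all $j\times j$ minors taken from its first $j$ rows are nonzero. Almost every $\Yg$ has this property. Define
\[
J_{\Yg}(\Pg)=\int_{\mathcal T_1}K_q(\Pg,\Tg\Yg)\,\chi(\Tg)\,d\Tg .
\]
Write $\Pg^{-1}=a\,\mb L\mb L^H$ with $a>0$ and $\mb L\in\mathcal T_1$. The substitution $\Tg\to\mb L\Tg$ gives
\begin{equation}\label{equiv}
J_{\Yg}(\Pg)=a^{Nq}\chi(\mb L)J_{\Yg}(\Ig)=\Delta_\lambda(\Pg^{-1})\,J_{\Yg}(\Ig).
\end{equation}
Clearly $J_{\Yg}(\Ig)>0$. We show that it is finite.

For $r$ in the simplex $\{r_n>0,\ \sum_nr_n=1\}$, put $\Sg_r=\sum_nr_n\yg_n\yg_n^H$. The Gamma integral gives
\[
\prod_n\|\Tg\yg_n\|^{-2q}=\Gamma(q)^{-N}\int\!\!\int_0^\infty e^{-u\Tr(\Tg\Sg_r\Tg^H)}u^{Nq-1}du\,\prod_nr_n^{q-1}dr .
\]
Since $u^{Nq}\chi(\Tg)=\chi(\sqrt u\,\Tg)$, the integrals over $u$ and $\mathcal T_1$ combine, up to a constant, into
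\[
\int_{\mathcal T}e^{-\Tr(\Tg\Sg_r\Tg^H)}\chi(\Tg)\,d\Tg .
\]

This integral factorizes over the rows of $\Tg$. In row $j$, the Gaussian integral over the $j-1$ off-diagonal entries is $\pi^{j-1}D_{j-1}(\Sg_r)^{-1}\exp(-t_{jj}^2d_j(\Sg_r))$. The remaining integral is
\[
\int_0^\infty t^{2\lambda_j+1-2j}e^{-t^2d_j}\,dt=\tfrac12\Gamma(\lambda_j-j+1)\,d_j^{-(\lambda_j-j+1)},
\]
which converges because $\lambda_j>j-1$. Collecting the exponents, we obtain, with a finite constant $c$,
\begin{equation}\label{simplex}
J_{\Yg}(\Ig)=c\int\prod_{j=1}^md_j(\Sg_r)^{-\alpha_j}\prod_{n=1}^Nr_n^{q-1}dr,\qquad\alpha_j=\lambda_j+m+1-2j .
\end{equation}
The $\alpha_j$ are strictly decreasing, and their sum is $Nq$.

The condition on $\Yg$ is invariant under permutations of its columns, so it suffices to bound \eqref{simplex} on the sector $r_1\ge\dots\ge r_N$. By the Cauchy--Binet formula, $D_j(\Sg_r)$ is a combination, with positive coefficients, of all products of $j$ distinct $r_n$. On the sector it therefore lies between two positive multiples of $r_1\cdots r_j$. So $d_j(\Sg_r)$ lies between two positive multiples of $r_j$.

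Since $1/N\le r_1\le1$, the change of variables $s_j=r_j/r_{j-1}$ bounds the integral on the sector by a constant times
\[
\prod_{j=2}^N\int_0^1s_j^{e_j-1}ds_j,\qquad e_j=(N-j+1)q-\sum_{i=j}^m\alpha_i .
\]
For $j>m$, the sum is empty and $e_j>0$. For $2\le j\le m$, strict monotonicity and $N\ge m$ give
\[
\sum_{i=j}^m\alpha_i<\frac{m-j+1}m\,Nq\le(N-j+1)q ,
\]
so again $e_j>0$. Hence $J_{\Yg}(\Ig)<\infty$.

Now let $\Yg$ have i.i.d.\ standard complex Gaussian entries. For a Borel set $\mathcal A$ of samples, define
\[
\mu_\lambda(\mathcal A)=\int_{\mathcal T_1}E\Big[\frac{\mb 1_{\mathcal A}(\Tg\Yg)}{J_{\Yg}(\Ig)}\Big]\chi(\Tg)\,d\Tg .
\]
Eq.~\eqref{equiv} and Tonelli's theorem give the required identity, which also shows that $\mu_\lambda$ is $\sigma$-finite. The measure is exchangeable because $J_{\Yg}(\Ig)$ is symmetric in the columns of $\Yg$. For each $\Tg$, the expectation vanishes exactly when $\mathcal A$ is Lebesgue-null. So $\mu_\lambda$ is equivalent to Lebesgue measure.
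\end{IEEEproof}

We now use two classical identities \cite{james}, \cite[Ch.~XI]{fk}. Let $\kappa$ range over the partitions of $k$ into at most $m$ parts, and let $s_\kappa(\Pg)$ be the Schur polynomial of the eigenvalues of $\Pg$. Then
\begin{equation}\label{schur}
(\Tr\Pg)^k=\sum_\kappa f^\kappa s_\kappa(\Pg),\qquad\int\Delta_\kappa(\Ug^H\Pg\Ug)\,d\Ug=\frac{s_\kappa(\Pg)}{s_\kappa(\Ig)} ,
\end{equation}
where the $f^\kappa$ are positive integers and $d\Ug$ is the Haar probability on the unitary group.

For each $\kappa$, put $\lambda_j=\nu-\kappa_{m+1-j}$. This sequence is nonincreasing, its sum is $m\nu-k=Nq$, and $\lambda_m\ge\nu-k\ge m-1$. Lemma \ref{lem} provides $\mu_\lambda$, except when $\kappa=(k)$ and $\nu=k+m-1$.

In that case $\nu\ge m$, and for small $\epsilon>0$ the lemma applies to
\[
\lambda^\epsilon=(\nu-\epsilon,\dots,\nu-\epsilon,(m-1)(1+\epsilon)),
\]
with the same $q$. After reduction to unit vectors, the measures $\mu_{\lambda^\epsilon}$ are exchangeable probabilities on a compact space, on which $K_q(\Pg,\cdot)$ is continuous. Any weak limit point as $\epsilon\to0$ is exchangeable and satisfies the identity of the lemma for $\lambda$. We take it as $\mu_\lambda$.

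Let $\mb J$ be the permutation matrix that reverses the coordinates. Jacobi's formula for complementary minors gives $d_j(\Ag^{-1})=1/d_{m+1-j}(\mb J\Ag\mb J)$. Hence
\[
\Delta_\lambda(\Ag^{-1})=(\det\Ag)^{-\nu}\Delta_\kappa(\mb J\Ag\mb J).
\]
Let $\bar\mu_\kappa$ be the average of the images of $\mu_\lambda$ under $\Xg\mapsto\Ug\Xg$. By the second identity in \eqref{schur},
\[
\int K_q(\Pg,\Xg)\,\bar\mu_\kappa(d\Xg)=(\det\Pg)^{-\nu}\frac{s_\kappa(\Pg)}{s_\kappa(\Ig)} .
\]
By the first identity, the exchangeable positive measure
\[
\mu=m^{-k}\sum_\kappa f^\kappa s_\kappa(\Ig)\,\bar\mu_\kappa
\]
satisfies \eqref{cone}, and hence \eqref{norm} on $\cP$. If $\nu>k+m-1$, every $\bar\mu_\kappa$ is equivalent to Lebesgue measure, and so is $\mu$.

\end{document}
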